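# A Sharp Logarithmic Bound on the Average Error of Probability Propagation in Symmetric Two-Valued Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilities stored in a belief network are never known exactly, and a probability inferred from many findings depends on many of them. Neapolitan and Kenevan asked whether the resulting variance becomes large as evidence is propagated up a tree. This paper answers the question for trees whose nodes have two alternatives and whose tables are symmetric, with correlations bounded away from $\pm1$. Suppose that every stored correlation has relative error at most $\varepsilon$ and that $n$ nodes are instantiated. It is shown that the inferred probability at any node has error $O(\varepsilon\log n)$, in root mean square over the cases which the true network produces. The tree may have any shape, the errors need not be independent or unbiased, and the order is best possible. If the Kesten–Stigum condition holds with a fixed margin at every uninstantiated node, the error is $O(\varepsilon)$ regardless of depth. Bounds on the average prior and posterior variances follow. Finally, for independent beta distributions with symmetric means and with variances at most $\rho$ times the squared correlations, the average posterior variance at the root is shown to be $O(\rho\log n)$.

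## 1 INTRODUCTION

A belief network specifies a joint distribution by storing, for each node of a directed acyclic graph, the distribution of that node given its parents. When the graph is a tree, the method of Pearl [1986] computes the probability of any node given the instantiated nodes by passing messages along the arcs. The answer is exact only if the stored probabilities are correct.

Neapolitan and Kenevan [1991] treated the stored probabilities as random variables and investigated the variances of the probabilities computed from them. Their main theorem concerns downward propagation, and it bounds the prior variance at a node by the largest variance in that node's table. That bound is too strong as stated. For a uniformly distributed root and rows with densities $9p^8$ and $9(1-p)^8$, their Lemma 4 gives a variance above $0.05$, while each row has variance $9/1100$. The question which they considered more interesting, and left open, concerns upward propagation. This is the direction of diagnosis, and in it the errors from all the branches meet.

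Henrion et al. [1996] found experimentally that diagnosis is, on average, insensitive to imprecise probabilities. Chan and Darwiche [2002] bounded the effect of changing one parameter, and Van Allen et al. [2008] obtained the asymptotic variance for a fixed network. Bounds on message errors, such as those of Ihler, Fisher and Willsky [2005], cover many simultaneous changes. However, if every node has $d$ sons and every arc has correlation $\theta$, such bounds grow exponentially with the depth once $d\theta>1$. Distant evidence remains informative only under the condition $d\theta^2>1$ of Kesten and Stigum [1966] (see Evans et al. [2000]), so these bounds fail wherever it matters.

The closest earlier work is that of Clancy, Lyu, Roch and Sly [2025]. They consider symmetric trees with two sons per node. They show that propagation with wrong parameters still recovers the root with high probability when the true and stored flip probabilities are sufficiently small and within a constant factor of each other. Mossel, Neeman and Sly [2016] and Yu and Polyanskiy [2023] prove insensitivity to noise at the leaves of regular and Poisson trees. Hopkins and Li [2024] treat corrupted leaves when $d\theta^2$ is large. In these three papers the parameters inside the tree are correct.

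This paper obtains a bound for every symmetric two-valued tree whose correlations are bounded away from $\pm1$, with all the parameters wrong at once. The main theorem, at the end of Section 4, states that relative errors of size $\varepsilon$ produce a root mean square error of order at most $\varepsilon\log n$, where $n$ is the number of instantiated nodes. The logarithm disappears under a strict Kesten–Stigum condition at every uninstantiated node. Section 5 derives bounds on variances and shows that the logarithm is needed in general.

The difficulty is that a wrong message is biased, and biases from different branches can add coherently. Section 3 controls the bias by an inequality involving two prior probabilities at a time, which passes through a correctly stored arc with no loss. One ingredient, the second inequality in Lemma 3, is a quantitative, infinitesimal form of the "stringy tree" comparison of Evans et al. [2000], on which Yu and Polyanskiy [2023] also build.

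## 2 PRELIMINARY ASSUMPTIONS

The network is a finite tree, and each node $v$ has a value $\sigma_v\in\{-1,1\}$. The network is called *symmetric* if the root is uniform and the son on each arc $e$ agrees with its parent with probability $(1+\theta_e)/2$, whatever the parent's value. The true correlations are $\theta_e$ and the stored ones are $\hat\theta_e$. It is assumed that, for a fixed $0<\lambda<1$,
$$|\theta_e|\le\lambda,\qquad |\hat\theta_e|\le\lambda,\qquad |\hat\theta_e-\theta_e|\le\varepsilon|\theta_e|. \tag{1}$$
Unless otherwise stated, $C$ and $c$ are positive constants depending only on $\lambda$, and they may change from line to line.

Fix a node $r$ and a set of $n\ge2$ instantiated nodes, and let $W$ be their values. Let $p$ and $\hat p$ be the probabilities of $\sigma_r=1$ given $W$ in the true and stored networks. Expected values are taken with $W$ drawn from the true network.

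Since the joint distribution is proportional to $\prod_{uv}(1+\theta_{uv}\sigma_u\sigma_v)$, we may take $r$ as the root. The bounds below are trivial for $\varepsilon\ge1$, so we assume $\varepsilon<1$. We relabel alternatives and discard the parts of the tree which cannot affect $p$ or $\hat p$. Then all correlations are positive, and the leaves are exactly the remaining instantiated nodes.

Let $t_v$ be the mean of $\sigma_v$ given the evidence in the tree rooted at $v$, and let $s_v$ be the same quantity computed from the stored network. At a leaf $t_v=s_v=\sigma_v$. Elsewhere, with the sums taken over the sons of $v$,
$$\operatorname{artanh}t_v=\sum_u\operatorname{artanh}(\theta_{vu}t_u),\qquad \operatorname{artanh}s_v=\sum_u\operatorname{artanh}(\hat\theta_{vu}s_u). \tag{2}$$
We call $(t_v,s_v)$ a *node message* and $(\theta_{vu}t_u,\hat\theta_{vu}s_u)$ an *arc message*. Both concern $\sigma_v$. Every message $(t,s)$ has the same distribution as $(-t,-s)$.

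If $\sigma_v$ had prior mean $\tau$ instead of $0$, the distribution of the evidence would be multiplied by $1+\tau t$. The posterior mean would be $\tau\oplus t=(\tau+t)/(1+\tau t)$. Define
$$T\phi(\tau)=E[(1+\tau t)\phi(\tau\oplus t)],\qquad Q(\tau)=E\frac{t^2}{1+\tau t}=E\frac{t^2}{1-\tau^2t^2},\qquad q=Et^2.$$
The operators $T$ are positive and commute, and the operator for the combined evidence from several sons is the product of theirs. Direct computation gives
$$T[\tau^2]=\tau^2+(1-\tau^2)^2Q(\tau)\le\tau^2+q. \tag{3}$$
Write $\tau=\tanh h$ and $\phi^*(h)=\cosh h\,\phi(\tanh h)$. If $t=\tanh x$, then
$$(T\phi)^*(h)=E[\operatorname{sech}x\;\phi^*(h+x)]. \tag{4}$$

## 3 DETERMINING HOW THE ERRORS PROPAGATE

The bias and the mean square error of a message are
$$B(\tau)=E[(1+\tau t)(\tau\oplus s-\tau\oplus t)]=-\tau(1-\tau^2)E\frac{(s-t)s}{1-\tau^2s^2}, \tag{5}$$
$$N(\tau)=E[(1+\tau t)(\tau\oplus s-\tau\oplus t)^2]=(1-\tau^2)^2E\frac{(s-t)^2}{(1+\tau t)(1+\tau s)^2}.$$
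They will be compared with the following measures of the strength of the true message:
$$F=(1-\tau^2)Q,\qquad G=(1-\tau^2)^2E\frac{t^2}{(1-\tau^2t^2)^2},\qquad H=(1-\gamma)F+\gamma q(1-\tau^2).$$
The constant $\gamma\in(0,1/2)$ is chosen in Lemma 4. The *range* of a node message is $|\tau|\le\lambda$, and that of an arc message is $|\tau|<1$. On its range a message has $|\tau t|\le\lambda$, so
$$q(1-\tau^2)\le H\le F\le Cq(1-\tau^2),\qquad q(1-\tau^2)^2\le G\le Cq(1-\tau^2)^2. \tag{6}$$

We write $\phi\prec\psi$ on an interval of values of $\tau$ if, for all corresponding $h_1,h_2$,
$$|\phi^*(h_1)-\phi^*(h_2)|\le\tanh\frac{|h_1-h_2|}{2}\,\big(\psi^*(h_1)+\psi^*(h_2)\big). \tag{7}$$
Such relations may be added, and $\psi$ may be enlarged. Due to (4), a relation on $(-1,1)$ is preserved when $T$ is applied to both sides. If $\phi$ is odd and $\psi$ is even, taking $h_2=-h_1$ gives $|\phi|\le|\tau|\psi$. Also, on any interval,
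$$|\phi^*|,\ |(\phi^*)'|\le\kappa\operatorname{sech}h\quad\text{implies}\quad\phi\prec9\kappa(1-\tau^2). \tag{8}$$
To see this, use the bound on the derivative when $|h_1-h_2|\le1$ and the bound on $\phi^*$ otherwise.

A message is called *$\alpha$-accurate* if, on its range,
$$B\prec\alpha H\qquad\text{and}\qquad N\le K^2\alpha^2G.$$
The constant $K\ge1$ is chosen in Theorem 1. It is assumed throughout this section that $\alpha\le K^{-2}$. An $\alpha$-accurate message then satisfies $E(s-t)^2\le K^2\alpha^2q$ and $Es^2\le4q$, and hence $E|(s-t)s|\le2K\alpha q$.

### 3.1 THE CASE OF ONE ARC

For $0<\theta\le\lambda$ let
$$L\phi(\tau)=\frac{1-\tau^2}{1-\theta^2\tau^2}\,\phi(\theta\tau).$$

**Lemma 1** *Let $\phi$ be odd, and let $\psi/(1-\tau^2)$ be a nonnegative, nondecreasing function of $|\tau|$. If $\phi\prec\psi$ on $[-\theta,\theta]$, then $L\phi\prec\theta L\psi$ on $(-1,1)$.*

**Proof** Let $z(h)=\operatorname{artanh}(\theta\tanh h)$ and $k(h)=\cosh z/\cosh h$. Then $k^2=(1-\tau^2)/(1-\theta^2\tau^2)$ decreases with $|h|$, and
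$$(L\phi)^*(h)=k\,\phi^*(z),\qquad \sinh z=\theta k\sinh h,\qquad z'=\theta k^2.$$
By symmetry we may assume $h_1\ge|h_2|$, so that $k_1\le k_2$. Put
$$a=\tanh\frac{z_1-z_2}2,\qquad b=\tanh\frac{h_1-h_2}2,\qquad \psi_i=\psi^*(z_i).$$
Since $z'$ decreases with $|h|$, we have $z_1-z_2\le2z((h_1-h_2)/2)$. Thus $a\le\theta b$.

The hypothesis, at $(z_1,z_2)$ and at $(z_2,-z_2)$, gives
$$|k_1\phi^*(z_1)-k_2\phi^*(z_2)|\le k_1a(\psi_1+\psi_2)+(k_2-k_1)\theta|\tanh h_2|\,\psi_2. \tag{9}$$
We must show that the right side is at most $\theta b(k_1\psi_1+k_2\psi_2)$. Because $a\le\theta b$, this only becomes easier as $\psi_1$ increases. The assumption on $\psi$ says that $\psi_1\cosh z_1\ge\psi_2\cosh z_2$. By homogeneity it therefore suffices to take $\psi_i=\operatorname{sech}z_i$, in which case $k_i\psi_i=\operatorname{sech}h_i$.

Now use the identity
$$\tanh\frac{x-y}2\,(\operatorname{sech}x+\operatorname{sech}y)=\frac{\sinh x-\sinh y}{\cosh x\cosh y}.$$
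After multiplication by $\cosh h_1\cosh h_2/\theta$, the required inequality becomes
$$\frac{k_1}{k_2}\sinh h_1-\sinh h_2+\Big(1-\frac{k_1}{k_2}\Big)|\tanh h_2|\cosh h_1\le\sinh h_1-\sinh h_2.$$
This is true because $|\tanh h_2|\le\tanh h_1$. □

**Lemma 2** *If a node message is $\alpha$-accurate, then the arc message sent to the parent is $(\alpha+C_0\varepsilon)$-accurate, where $C_0$ depends only on $\lambda$.*

**Proof** Let $(t,s)$ be the node message, and first suppose $\hat\theta=\theta$. Passing to $(\theta t,\theta s)$ replaces $B$ by $\theta LB$ and $H$ by $\theta^2LH$. It transforms both $N$ and $G$ by the rule
$$\phi(\tau)\ \longmapsto\ \theta^2\Big(\frac{1-\tau^2}{1-\theta^2\tau^2}\Big)^2\phi(\theta\tau). \tag{10}$$
Due to Lemma 1, the result is $\alpha$-accurate.

Using $\hat\theta$ instead changes $\tau\oplus\theta s$ by
$$\Delta=\frac{(1-\tau^2)(\hat\theta-\theta)s}{(1+\tau\hat\theta s)(1+\tau\theta s)}.$$
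We have $E[(1+\tau\theta t)\Delta^2]\le C\varepsilon^2\theta^2q(1-\tau^2)^2$. Minkowski's inequality and (6) then give the bound on $N$.

Since $Es=0$, the added bias is $(1-\tau^2)(\hat\theta-\theta)E[s(R-1)]$, where
$$R=\frac{1+\tau\theta t}{(1+\tau\hat\theta s)(1+\tau\theta s)}.$$
Both $|R-1|$ and $|\partial_\tau R|$ are at most $C\theta(|t|+|s|)$. Thus (8) applies to the added bias with $\kappa=C\varepsilon\theta^2q$, and (6) completes the proof. □

### 3.2 THE CASE OF SEVERAL SONS

The goal is to show that combining messages costs no accuracy at all. The first two lemmas concern only the true messages.

**Lemma 3** *Let $t=t_1\oplus t_2$ combine the true messages from two disjoint sets of sons, and let $m_i=E[t_i^2(1-t_i^2)]$. Then for $|\tau|<1$,*
$$F-T_2F_1-T_1F_2\ge4\tau^2(1-\tau^2)m_1m_2,$$
$$G-T_2G_1-T_1G_2\ge2(1-\tau^2)^2m_1m_2.$$

**Proof** In this proof $E$ treats $t_1$ and $t_2$ as independent. Their actual joint distribution then has density $1+z$, where $z=t_1t_2$. Put $t_\pm=|t_1|\oplus(\pm|t_2|)$. We have
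$$t_+^2-t_-^2=\frac{4|z|(1-t_1^2)(1-t_2^2)}{(1-z^2)^2}.$$
Averaging over signs, for any $\psi$ with $\psi'\ge\kappa\ge0$ we obtain
$$E[z\psi(t^2)]=\tfrac12E\big[|z|\,(\psi(t_+^2)-\psi(t_-^2))\big]\ge2\kappa m_1m_2. \tag{11}$$

Let $d=(1+z)(1+\tau t)=(1+\tau t_2)(1+(\tau\oplus t_2)t_1)$. Then
$$T_2F_1=(1-\tau^2)E\frac{t_1^2(1-t_2^2)}{d},\qquad F=(1-\tau^2)E\frac{(t_1+t_2)^2}{d}.$$
So the first difference equals
$$(1-\tau^2)E\frac{2z}{1+\tau t}=(1-\tau^2)E\frac{2z}{1-\tau^2t^2},$$
and (11) applies with $\kappa=\tau^2$.

For the second, let $\phi(t)=t^2/(1-\tau^2t^2)$. Due to (3), $2G_i$ is the derivative of $T_i[\tau^2]$ at $\nu=1$ when $t_i$ is replaced by $\nu t_i$. Scaling both messages at once, we obtain
$$\begin{aligned}2(T_2G_1+T_1G_2)&=(1-\tau^2)^2\,\partial_\nu E\big[(1+\nu^2z)\phi(\nu t_1\oplus\nu t_2)\big]_{\nu=1}\\&=(1-\tau^2)^2E[2z\phi(t)+(1-z)t\phi'(t)].\end{aligned}$$
On the other hand $2G=(1-\tau^2)^2E[(1+z)t\phi'(t)]$. The second difference is therefore $(1-\tau^2)^2E[z(t\phi'-\phi)]$. Since $t\phi'-\phi=\sum_{j\ge0}(2j+1)\tau^{2j}t^{2j+2}$, (11) applies with $\kappa=1$. □

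Now fix a node with value $\sigma$ and incoming arc messages $(t_i,s_i)=(\tanh x_i,\tanh y_i)$. These are independent given $\sigma$, and $|x_i|,|y_i|\le J=\operatorname{artanh}\lambda$. Quantities without a subscript refer to the node message. Let $T_{-i}=\prod_{j\ne i}T_j$, and put
$$S=\sum_iq_i,\qquad \Pi=\sum_{i<j}q_iq_j,\qquad \Pi_3=\sum_{i<j<l}q_iq_jq_l,\qquad \Lambda=\Pi_3+\sum_{i\ne j}q_iEt_j^4.$$
For the node, and likewise for any subset of its sons,
$$S/(1+S)\le q\le S. \tag{12}$$
The upper bound follows from (3). The lower bound follows from the Cauchy–Schwarz inequality, since $E[t\sum t_i]=E[\sigma\sum t_i]=S$ and $E(\sum t_i)^2\le S+S^2$.

**Lemma 4** *There are $M$ and $\gamma$, depending only on $\lambda$, such that the following hold for $|\tau|\le\lambda$.*

*(a) If $S>M$, then $H-\sum T_{-i}H_i\ge c$ and $G-\sum T_{-i}G_i\ge c$.*

*(b) If $S\le M$, then $H-\sum T_{-i}H_i\ge c(\tau^2\Pi+\Lambda)$ and $G-\sum T_{-i}G_i\ge c\Pi$.*

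**Proof** Due to (4), $T_j$ multiplies $\sqrt{1-\tau^2}$ by $E\sqrt{1-t_j^2}\le e^{-q_j/2}$. Together with (6), this shows that both sums are at most $CSe^{-S/2}$. Due to (6) and (12), $H$ and $G$ are at least $c$ when $S\ge1$. This proves (a) for a large $M$ which does not depend on $\gamma$.

Suppose $S\le M$. For a set $I$ of sons let $S_I=\sum_Iq_i$ and $Z=h+\sum_Ix_i$, and give $\sigma$ the prior mean $\tau=\tanh h$. Given $\sigma$, each $x_i$ has mean and second moment of size at most $Cq_i$, and fourth moment at most $CEt_i^4$. Its variance is at least that of $t_i$, which is $q_i-q_i^2\ge cq_i$. Also $EZ^2\ge(E\tanh Z)^2=\tau^2$. Hence
$$EZ^2\ge c(\tau^2+S_I),\qquad EZ^4\le C\Big(\tau^4+S_I^2+\sum_IEt_i^4\Big)\le C(\tau^2+S_I). \tag{13}$$
Thus, for a large constant $C'$, the event $|Z|\le C'$ carries half the probability and half of $EZ^2$. Writing $T_I=\prod_IT_i$, we conclude that
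$$T_I[\tau^2(1-\tau^2)]\ge c(\tau^2+S_I),\qquad T_I[(1-\tau^2)^2]\ge c. \tag{14}$$

Apply Lemma 3 to the sons before $j$ and the son $j$. Here $m_1\ge c\sum_{i<j}q_i$ by (14) at $\tau=0$, and $m_2\ge cq_j$. Apply $\prod_{l>j}T_l$ to the result and sum over $j$. The left sides telescope, and (14) gives
$$F-\sum T_{-i}F_i\ge c(\tau^2\Pi+\Pi_3),\qquad G-\sum T_{-i}G_i\ge c\Pi. \tag{15}$$

It remains to consider $R(\tau)=q(1-\tau^2)-\sum q_iT_{-i}[1-\tau^2]$. We have $F(0)=q$ and $F_i-q_i(1-\tau^2)\ge\tau^2(1-\tau^2)Et_i^4$. So (14) and (15) give
$$R(0)\ge c\sum_{i\ne j}q_jEt_i^4.$$
Let $q_{-i}$ be the value of $q$ for the sons other than $i$. Due to (3), $T_{-i}[\tau^2]\ge\tau^2+(1-2\tau^2)q_{-i}$. Using (12), we obtain
$$R(\tau)-R(0)\ge\tau^2\Big(S-q-2\sum q_iq_{-i}\Big)\ge-4\tau^2\Pi.$$
Add $\gamma R$ to $1-\gamma$ times the first inequality in (15). For small $\gamma$ this proves (b). □

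The next two lemmas show that errors from different sons interact only weakly.

**Lemma 5** *For each $\eta>0$ there is a $K_\eta$, depending only on $\eta$ and $\lambda$, with the following property. If $K\ge K_\eta$ and an arc message $(t,s)=(\tanh x,\tanh y)$ is $\alpha$-accurate, then*
$$\big|E[\phi(y)-\phi(x)\mid\sigma=1]\big|\le\eta K\alpha q$$
*for every $\phi$ whose first three derivatives are bounded by $1$ on $[-J,J]$.*

**Proof** Let $\psi=\phi\circ\operatorname{artanh}$. By Taylor's theorem,
$$E[(1+t)(\psi(s)-\psi(t))]=E[(s-t)(1+s)\psi'(s)]+O(K^2\alpha^2q).$$
The last term is at most $C\alpha q$. By symmetry, $(1+s)\psi'(s)$ may be replaced by its odd part. That part is $s\chi(s)$, where $\chi$ is even, and both $|\chi|$ and its Lipschitz constant are at most $C$.

The functions $1/(1-\tau^2s^2)$, $0<\tau<1$, span a dense subspace of the even continuous functions on $[-\lambda,\lambda]$, since their closed span contains every even power of $s$. The possible functions $\chi$ form a totally bounded set. Thus each $\chi$ is uniformly within $\eta/4$ of a combination whose coefficients have absolute sum at most some $C_\eta$.

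Due to (5), (6) and $|B|\le\alpha|\tau|H$,
$$\Big|E\frac{(s-t)s}{1-\tau^2s^2}\Big|\le C\alpha q.$$
Since $E|(s-t)s|\le2K\alpha q$, the total is at most $(\eta K/2+CC_\eta+C)\alpha q$. This proves the lemma. □

**Lemma 6** *Suppose that $\eta\le e^{-J}/4$, $K\ge K_\eta$, and all incoming arc messages are $\alpha$-accurate. Then on $|\tau|\le\lambda$,*
$$B-\sum T_{-i}B_i\prec\beta(1-\tau^2),\qquad \Big|N-\sum T_{-i}N_i\Big|\le\beta,$$
*where $\beta=C\eta^2K^2\alpha^2\min(1,\Pi)$.*

**Proof** Let $A_i\phi(h)=E[\phi(h+x_i)\mid\sigma=1]$, and define $\hat A_i$ in the same way with $y_i$. Put $D_i=\hat A_i-A_i$, $D=\prod\hat A_i-\prod A_i$, and $f=1-\tanh$. Conditioning on $\sigma$ gives
$$B=-\tfrac{1+\tau}2(Df)(h)+\tfrac{1-\tau}2(Df)(-h),$$
$$N=\tfrac{1+\tau}2(Df^2)(h)+\tfrac{1-\tau}2(Df^2)(-h).$$
The second formula holds because $\tau\oplus t$ is the conditional mean of $\sigma$, so that $N$ is the mean of $(\sigma-\tau\oplus s)^2-(\sigma-\tau\oplus t)^2$.

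Telescoping twice,
$$D=\sum_iD_i\prod_{l\ne i}A_l+\sum_{i<j}D_iD_j\prod_{l<i}\hat A_l\prod_{l>i,\ l\ne j}A_l. \tag{16}$$
The $i$th term of the first sum describes the situation in which only message $i$ is wrong. By conditioning on the evidence from the other sons, its contributions to $B$ and $N$ are $T_{-i}B_i$ and $T_{-i}N_i$.

For the second sum use the norms $\|\phi\|_m=\max_{j\le m}\sup_he^h|\phi^{(j)}(h)|$, which are finite for $f$ and $f^2$. Due to Lemma 5,
$$\|D_i\phi\|_m\le e^J\eta K\alpha q_i\|\phi\|_{m+3}.$$
The norm of $A_l$ is at most $E[e^{-x_l}\mid\sigma=1]=E\sqrt{1-t_l^2}\le1-q_l/2$. Applying Lemma 5 to $e^{-x}$ shows that the norm of $\hat A_l$ is at most $1-q_l/4$. Therefore the second sum in (16), applied to $f$ or $f^2$, has $\|\cdot\|_1$ at most $C\eta^2K^2\alpha^2\Pi e^{-S/4}$. Finally $\Pi e^{-S/4}\le C\min(1,\Pi)$, and (8) gives the statement about $B$. □

Lemma 4 leaves too little room to absorb this remainder in the bias when $\tau$ is near $0$. The following lemma supplies what is missing. For an $\alpha$-accurate arc message, the surplus in (7) at $h_1=u+w$, $h_2=u-w$ is measured by
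$$\Phi^\pm(u,w)=\alpha\big(H^*(u+w)+H^*(u-w)\big)\pm\frac{B^*(u+w)-B^*(u-w)}{\tanh w}\ \ge0.$$

**Lemma 7** *There is an $\omega\in(0,1)$, depending only on $\lambda$ and $K$, such that $\Phi^\pm(u,w)\ge\omega\alpha qu^2$ whenever $|u|,|w|\le\omega$.*

**Proof** We may assume $\alpha>0$. Fix a sign and put $\Phi=\Phi^\pm/(\alpha q)$. This function is even in each variable. Due to (5) and $E|(s-t)s|\le2K\alpha q$, its derivatives up to order four are bounded by $CK$ for $|u|,|w|\le1$.

Taylor expansion of $H^*$ and $B^*$ gives, at the origin,
$$\Phi_{uu}=3\Phi_{ww}-2\Phi+\frac4q\big(H^*(0)-(H^*)''(0)\big).$$
Here $H^*(0)-(H^*)''(0)=2q-2(1-\gamma)Et^4\ge2(1-\lambda^2)q$.

Suppose that $\Phi(0,0)\le\omega_0\le1$. Then
$$0\le\Phi(0,w)\le\omega_0+\tfrac12\Phi_{ww}(0,0)w^2+CKw^4,$$
and taking $w=\omega_0^{1/4}$ shows that $\Phi_{ww}(0,0)\ge-CK\sqrt{\omega_0}$. Choose $\omega_0$ so small that this forces $\Phi_{uu}(0,0)\ge4(1-\lambda^2)$. Then $\Phi_{uu}\ge2(1-\lambda^2)$ near the origin, and there $\Phi(u,w)\ge\Phi(0,w)+(1-\lambda^2)u^2$.

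If instead $\Phi(0,0)>\omega_0$, then $\Phi\ge\omega_0/2$ near the origin. In both cases the neighborhood depends only on $\lambda$ and $K$. □

**Theorem 1** *There are constants $K\ge1$ and $\alpha_0,c_0\in(0,1)$, depending only on $\lambda$, with the following property. If all arc messages entering a node are $\alpha$-accurate and $\alpha\le\alpha_0$, then the node message is $(1-c_0\min(1,\Pi))\alpha$-accurate.*

**Proof** Put $\pi=\min(1,\Pi)$. Due to Lemmas 4 and 6,
$$N\le K^2\alpha^2(G-c\pi+C\eta^2\pi),$$
where $c$ and $C$ do not depend on $\eta$ or $K$. Fix $\eta\le e^{-J}/4$ with $C\eta^2\le c/2$, and take $K=\max(1,K_\eta)$. Since $G$ is bounded, this gives the required bound on $N$. From now on $K$ and $\omega$ depend only on $\lambda$.

Let $B_0=\sum T_{-i}B_i$, so that $B_0\prec\alpha\sum T_{-i}H_i$. We claim that on $|\tau|\le\lambda$,
$$B_0\prec\alpha H-c\alpha\pi(1-\tau^2). \tag{17}$$
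If $S>M$, this follows from Lemma 4(a).

Suppose $S\le M$, and let $h_1=u+w$ and $h_2=u-w$ lie in $[-J,J]$. Put $X_i=\sum_{j\ne i}x_j$. For either sign, (4) and Lemma 4(b) give
$$\begin{aligned}&\alpha\big(H^*(h_1)+H^*(h_2)\big)\pm\frac{B_0^*(h_1)-B_0^*(h_2)}{\tanh w}\\&\qquad\ge c\alpha\big((u^2+w^2)\Pi+\Lambda\big)+\sum_iE\big[\operatorname{sech}X_i\;\Phi_i^\pm(u+X_i,w)\big].\end{aligned} \tag{18}$$
All terms on the right are nonnegative, and it suffices to show that their total is at least $c\alpha\Pi$. This is clear if $|u|$ or $|w|$ exceeds $\omega/2$.

Otherwise, Lemma 7 and the symmetry of $X_i$ bound the last sum below by
$$\frac{\omega\alpha}2\sum_iq_iE\big[X_i^2;\ |X_i|\le\omega/2\big]\ge\frac{\omega\alpha}2\sum_iq_i\Big(EX_i^2-\frac4{\omega^2}EX_i^4\Big).$$
Apply (13) with $\tau=0$, noting that $\sum_iq_i(S-q_i)^2\le6\Lambda$. The last expression is then at least $\alpha(c'\Pi-C'\Lambda)$, for constants $c'$ and $C'$ depending only on $\lambda$. If $C'\Lambda\le c'\Pi/2$, this is enough. If not, the term $c\alpha\Lambda$ in (18) is enough. This proves (17).

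Adding the remainder from Lemma 6, we obtain
$$B\prec\alpha H-(c\alpha-C\alpha^2)\pi(1-\tau^2).$$
Choose $\alpha_0\le K^{-2}$ with $C\alpha_0\le c/2$. Since $H\le C(1-\tau^2)$, the theorem follows. □

## 4 OBTAINING AN UPPER BOUND FOR THE ERROR

If the node message at the root is $\alpha$-accurate, then
$$E(\hat p-p)^2=N(0)/4\le K^2\alpha^2/4. \tag{19}$$

**Theorem 2** *Assume (1) in a symmetric network. Suppose that $r$ is the root and the instantiated nodes are the leaves. Suppose also that, for some $\kappa>0$, every other node $v$ satisfies $\sum_u\theta_{vu}^2\ge1+\kappa$, where the sum is over the sons of $v$. Then*
$$E(\hat p-p)^2\le C_{\lambda,\kappa}\,\varepsilon^2,$$
*whatever the size and depth of the tree.*

**Proof** Let $q_0=\kappa/(1+\kappa)$. At a leaf $q=1$. If every son of a node has $q\ge q_0$, then $S\ge\kappa$, and (12) gives $q\ge q_0$ at the node. Thus $q\ge q_0$ for all node messages. At every node other than a leaf it follows that
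$$\Pi\ge\frac{q_0^2}2\sum_i\theta_i^2\sum_{j\ne i}\theta_j^2\ge\frac{q_0^2\kappa}2.$$
Due to Lemma 2 and Theorem 1, going up one level replaces $\alpha$ by $(1-c_1)(\alpha+C_0\varepsilon)$, where $c_1\in(0,1)$ depends only on $\lambda$ and $\kappa$. The leaves are $0$-accurate. So if $2C_0\varepsilon/c_1\le\alpha_0$, every node message is $(C_0\varepsilon/c_1)$-accurate, and (19) applies. For larger $\varepsilon$ the bound is trivial. □

**Theorem 3 (Main Theorem)** *Assume (1) in a symmetric network which is a tree of any shape. Then for every node $r$ and every set of $n\ge2$ instantiated nodes,*
$$E(\hat p-p)^2\le C\varepsilon^2\log^2n,$$
*where $C$ depends only on $\lambda$.*

**Proof** Let $D=\lceil\log n/\log(1/\lambda)\rceil$. We may assume $C_0\varepsilon D\le\alpha_0$, since otherwise the bound is trivial. Let $p'$ be computed with the stored correlations on the top $D$ levels of arcs and with the true correlations below them.

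In this computation the node messages at depth $D$ and at the leaves are $0$-accurate. Due to Lemma 2 and Theorem 1, each level adds at most $C_0\varepsilon$ to $\alpha$. Thus (19) gives
$$E(p'-p)^2\le(KC_0\varepsilon D)^2.$$

The map $y\mapsto\operatorname{artanh}(\theta\tanh y)$ has Lipschitz constant at most $\lambda$. Therefore, due to (2), the error on an arc at level $j$ changes the result at the root by at most $C\varepsilon\lambda^{j-1}$, whatever the evidence. Each level has at most $n$ arcs, so
$$|\hat p-p'|\le C\varepsilon n\sum_{j>D}\lambda^{j-1}\le C\varepsilon.$$
Combining the two estimates proves the theorem. □

As an application, consider a known symmetric tree with $\ell$ nodes and $\lambda_0\le|\theta_e|\le\lambda$, where $\lambda_0>0$ is fixed. Estimate each correlation from $m$ complete cases, truncating to $[-\lambda,\lambda]$. By Hoeffding's inequality, with probability at least $1-1/\ell$, (1) holds with $\varepsilon=O(\sqrt{\log\ell/m})$. Therefore $O(\zeta^{-2}\log^3\ell)$ cases give root mean square error at most $\zeta$, for all nodes and all sets of instantiated nodes simultaneously. Bresler and Karzand [2020] obtain a logarithmic sample size, without knowing the tree, when the number of instantiated nodes is bounded.

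## 5 OBTAINING BOUNDS FOR THE VARIANCES

Let $U$ be the set of uncertainty variables which determine the tables, and let $p_U=P(\sigma_r=1\mid W,U)$. For a given $W$, let $\mu$ and $V$ be the mean and variance of $p_U$ under the prior distribution $P(U)$. Let $\mu_W$ and $V_W$ be the same quantities under the posterior distribution $P(U\mid W)$. In this section $W$ is generated by drawing $U$ from the prior and then drawing a case from the resulting network.

Neapolitan and Kenevan [1991] approximate the posterior distribution by the prior. The next theorem bounds both variances and the effect of this substitution on the mean.

**Theorem 4** *Suppose that the tree is symmetric for every value of $U$, with $|\theta_e(U)|\le\lambda$ and $|\theta_e(U)-\theta_e^0|\le\varepsilon|\theta_e^0|$ for fixed numbers $\theta_e^0$. The correlations may depend on each other in any way. Then*
$$E\big[V_W+V+(\mu_W-\mu)^2\big]\le C\varepsilon^2\log^2n.$$

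**Proof** We may assume $\varepsilon\le1/2$. Let $U'$ be an independent draw from the prior. Given $W$, the mean of $(p_U-p_{U'})^2$ is $V_W+V+(\mu_W-\mu)^2$. Given $U$ and $U'$, condition (1) holds with $4\varepsilon$ in place of $\varepsilon$, and Theorem 3 applies. □

When the rows have independent beta distributions, the tables are symmetric only on average, and a separate argument is needed. It compares two networks through their functions $Q$, in the manner of the $\chi^2$ criterion of Makur and Polyanskiy [2018].

**Theorem 5** *Suppose that the stored probabilities of a two-valued tree have independent beta distributions. Suppose that the probability at the root has mean $1/2$ and variance at most $\rho$. On each arc $e$, suppose that the two probabilities of agreeing with the parent have mean $(1+\theta_e)/2$ and variance at most $\rho\theta_e^2$, where $|\theta_e|\le\lambda$. If $r$ is the root and $n\ge2$ nodes are instantiated, then*
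$$EV_W\le C\rho\log n.$$

**Proof** We may assume that $\rho$ is small. Write $q(\theta)$ for the value of $q$ at the root of the symmetric network with correlations $\theta$. By independence, averaging over $U$ produces exactly that network. Hence
$$4EV_W=E(2p_U-1)^2-q(\theta). \tag{20}$$

Regard the tables below a node as part of the evidence about it. The resulting messages need not be symmetric, but (3) and (12) remain valid with $Q=E[t^2/(1+\tau t)]$. We claim that $Q\le Q^+$ at every node, where $Q^+$ belongs to the symmetric network with correlations $\theta^+=(1+C\rho)^{1/2}\theta$. This is clear at the leaves. It is preserved when sons are combined, by (3), because the operators $T$ are positive and commute.

Consider an arc whose probabilities of agreement are $\xi$ and $\xi'$. Put $\Theta=\xi+\xi'-1$ and $\tau'=\xi-\xi'+\Theta\tau$. The arc replaces $Q(\tau)$ by $E[\Theta^2Q(\tau')]$. For fixed $|t|\le1$, let $Z=1+\tau't$ and $z=EZ=1+\theta\tau t$. Then
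$$E\frac{\Theta^2}Z=\frac{\theta^2}z+E\frac{(\Theta-\theta Z/z)^2}Z.$$
Here $|\Theta-\theta Z/z|\le C(|\xi-E\xi|+|\xi'-E\xi'|)$. Moreover $Z$ is a convex combination of $2\xi$, $2(1-\xi)$, $2\xi'$ and $2(1-\xi')$, so
$$\frac1Z\le\frac1{\xi(1-\xi)}+\frac1{\xi'(1-\xi')}.$$
Dividing a beta density by $\xi(1-\xi)$ lowers both of its parameters by one. For small $\rho$ this multiplies the total mass, and the second moment about $E\xi$, by at most $C$. Thus $E[\Theta^2/Z]\le(1+C\rho)\theta^2/z$. Multiplying by $t^2$ and averaging over the son's message in the network $\theta^+$ gives
$$E[\Theta^2Q^+(\tau')]\le(1+C\rho)\theta^2Q^+(\theta\tau)\le(\theta^+)^2Q^+(\theta^+\tau).$$
This proves the claim. Due to (3), applied with the random prior mean of the root, $E(2p_U-1)^2\le4\rho+q(\theta^+)$.

It remains to compare $q(\theta^+)$ with $q(\theta)$. Consider any symmetric network with correlations of size at most $\lambda'=(1+\lambda)/2$. The derivative $\theta_e\,\partial/\partial\theta_e$ of $(1-\tau^2)^2Q$ equals $2G$ for the arc message on $e$. On the way to the root, this derivative is transformed by $T_{-i}$ at each node and by (10) along each arc.

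Lemma 3 gives $\sum T_{-i}G_i\le G$ for all $|\tau|<1$. So the arcs of any one level contribute at most $2q\le2$ to $\sum_e\theta_e\,\partial q/\partial\theta_e$. Also $T[1-\tau^2]\le1-\tau^2$, and (10) maps $1-\tau^2$ to at most $\theta^2(1-\tau^2)$. So a single arc at level $j$ contributes at most $C\lambda'^{\,2j}$. Therefore
$$\sum_e\theta_e\frac{\partial q}{\partial\theta_e}\le\sum_{j\ge1}\min\big(2,\,Cn\lambda'^{\,2j}\big)\le C\log n.$$
Integrating from $\theta$ to $\theta^+$ and using (20) proves the theorem. □

**Theorem 6** *(a) For all large $n$ and all $\varepsilon\le1$, there is a symmetric tree satisfying (1), with $n$ instantiated nodes, for which $E(\hat p-p)^2\ge c\min(1,\varepsilon^2\log^2n)$.*

*(b) For every $\zeta>0$ and all sufficiently small $\rho$, there is a network as in Theorem 5 with $\rho\log n\le C_{\lambda,\zeta}$ and $EV_W\ge1/4-\zeta$.*

**Proof** Attach $n$ paths of length $D$ to the root and instantiate their ends. Give every arc the correlation $\theta=\lambda/2$.

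(a) Choose $D$ with $1\le n\theta^{2D}<\theta^{-2}$, and store $\hat\theta=(1+\varepsilon)\theta$. Let $Y$ be the sum of the leaf values. The true value of $\operatorname{artanh}t_r$ is $X=Y\operatorname{artanh}\theta^D$. By convexity, the computed value is $X$ times a factor of at least $1+\varepsilon D$. By the central limit theorem, $1\le|X|\le2$ with probability at least $c$. On that event $|\hat p-p|\ge c\min(1,\varepsilon D)$.

(b) Give each row the variance $\rho\theta^2$. Take the least $D$ with $(1+2\rho)^D\ge\zeta^{-2}$, and let $n=\lceil\zeta\theta^{-2D}\rceil$. For small $\rho$, (12) gives $q(\theta)\le2\zeta$. When the tables are known, the formula $E[\Theta^2Q(\tau')]$ shows that each path has $q_i\ge(E\Theta^2)^D=\theta^{2D}(1+2\rho)^D$. Thus $S\ge1/\zeta$, and (12) gives $E(2p_U-1)^2\ge1-\zeta$. Now apply (20). □

## 6 FUTURE RESEARCH

Three restrictions in the main theorem cannot simply be removed. First, the error must be averaged over cases. If a root has $n$ identical sons, half of them instantiated for each value, then raising the correlations of one half by the factor $1+\varepsilon$ moves the log odds by order $\varepsilon n$. Second, the errors must be relative, since $n$ sons with true correlation $0$ and stored correlation $n^{-1/2}$ produce an error of constant size. Third, systematic errors must preserve symmetry. In the tree of Theorem 6(a), adding $\varepsilon$ to the true conditional mean of every leaf drives $\hat p$ to $1$ once $\varepsilon\sqrt n$ is large.

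Several questions remain. The constants obtained here have not been computed, and they deteriorate as $\lambda$ approaches $1$. A bound in terms of relative errors in the flip probabilities, uniform in $\lambda$, would connect these results with those of Clancy et al. [2025]. It should also be determined which asymmetric tables, which tables with more than two alternatives, and which singly connected networks admit a logarithmic bound.
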